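# On the Price of a Common Threshold Sequence in "Threshold Accepting"

Claude

*Autonomous unpublished manuscript*

**Abstract.** Say that a search fails if its last configuration is not optimal. Althöfer and Koschnick showed that if one schedule of Simulated Annealing (SA) fails with probability at most $\varepsilon/r$ on each of $r$ instances, then one equally long schedule of Threshold Accepting (TA) fails with probability at most $\varepsilon$ on each. We show that the factor $r$ cannot be lowered, even if TA gets time nearly exponential in the number $n$ of configurations. For fixed $r\ge2$, $0<\varepsilon<1$ and $\eta>0$, we construct $r$ instances on a regular graph of bounded degree. On each, SA fails with probability at most $\varepsilon/r+\eta$ after $O(\log n)$ steps, while a common threshold sequence, fixed in advance, needs $2^{\Omega(n/\log n)}$ steps to reach $\varepsilon$ on all of them. We also disprove the conjecture of Althöfer and Koschnick on "nice" sets.

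## 1. Introduction

In a combinatorial optimization problem we are given finitely many configurations and a cost function $C$, and we look for a configuration of least cost. A local search method views the configurations as the vertices of a graph. In step $k$ it proposes a random neighbor $j$ of the current configuration $i$ and decides whether to move there.

*Simulated Annealing* [11] accepts the proposal with probability
$$\min\{1,\exp((C(i)-C(j))/c_k)\},$$
where $c_k>0$ is the temperature. *Threshold Accepting* [5], [12] accepts it exactly when
$$C(j)-C(i)\le T_k,$$
where $T_k\ge0$ is the threshold.

Althöfer and Koschnick [1] observed that SA is a convex combination of runs of TA. Hence, on a single instance, the best threshold sequence is at least as good as any temperature sequence of the same length. Related extreme point arguments are due to Hajek and Sasaki [10] and to Franz, Hoffmann, and Salamon [6]. Gerber and Bornn [8] prove convergence results for derandomized annealing on continuous domains.

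When one sequence has to serve $r$ instances, the argument of [1] multiplies the failure probability by $r$. Its authors remark that their threshold sequence may therefore be much longer than an equally successful temperature sequence, but they give no example. Common temperature sequences for several instances are studied by Blum, Dan, and Seddighin [2], and time lower bounds for SA by Chen *et al.* [3]. Those lower bounds concern SA and do not separate it from TA.

We show that the loss is unavoidable, already for two instances, by proving a converse of the convex hull argument. We also show that the quadratic bound in Lemma 3.2 of [1], which was conjectured there to be improvable to a linear one, has the right order. The results are stated in Section 2 and proved in Section 3. Section 4 discusses their scope.

## 2. The Model and the Results

We use the model of [1]. The graph $G(V,E)$ is finite, simple, undirected, and connected, with $n=|V|$. The start $X(0)$ is uniform on $V$, and each proposal is uniform among the neighbors of the current vertex. Step $k$ leads from $X(k)$ to $X(k+1)$. A threshold sequence $(T_k)_{k=0}^{K-1}$ consists of arbitrary nonnegative reals, fixed in advance. It need not be monotone.

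Let $C_1,\dots,C_r$ be cost functions on $V$, with sets of minimizers $\mathscr R_{\rm opt}(1),\dots,\mathscr R_{\rm opt}(r)$. A sequence of $K$ temperatures or thresholds has a *success vector* in $[0,1]^r$. Its $s$th coordinate is $\Pr\{X(K)\in\mathscr R_{\rm opt}(s)\}$ for the run on $(G,C_s)$. The proof of Proposition 2.4 in [1] gives the following.

**Result** (Althöfer and Koschnick). *If a temperature sequence fails with probability at most $\varepsilon/r$ on each of $r$ instances, then some threshold sequence of the same length fails with probability at most $\varepsilon$ on each of them.*

A standard mixing estimate turns this into an upper bound, which we record for comparison.

**Proposition 2.1.** *Fix $r$ and $0<\varepsilon<1$. If $G$ is regular and $C_1,\dots,C_r:V\to\{0,\dots,n\}$, then some threshold sequence of length $2^{O(n\log n)}$ fails with probability at most $\varepsilon$ on each $(G,C_s)$.*

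The success vector of SA always lies in the convex hull of the success vectors of TA. Our main result says that one can prescribe both a finite set of vectors for TA and a point of its convex hull for SA.

**Theorem.** *Let $a_1,\dots,a_m\in[0,1]^r$, let $\lambda_1,\dots,\lambda_m>0$ have sum 1, and let $\eta>0$. There are $D\in\mathbb N$ and $\kappa>0$ such that, for infinitely many $n$, there exist a connected $D$-regular graph on $n$ vertices, cost functions $C_1,\dots,C_r:V\to\{0,\dots,n\}$, and a length $L\le\kappa^{-1}\log n$ with the following properties.*

(a) *At a suitable constant temperature, $L$ steps of SA have a success vector within $\eta$ of $\sum_j\lambda_ja_j$ in every coordinate.*

(b) *For every $j$, some threshold sequence of length $L$ has a success vector within $\eta$ of $a_j$ in every coordinate.*

(c) *For every threshold sequence of length at most $2^{\kappa n/\log n}$ there is a $j$ such that its success vector exceeds $a_j$ by at most $\eta$ in every coordinate.*

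**Corollary.** *Let $r\ge2$, $0<\varepsilon<1$, and $\eta>0$ be fixed. For infinitely many $n$ there are $r$ cost functions with values in $\{0,\dots,n\}$, on one connected regular graph of bounded degree with $n$ vertices, such that:*

- *$O(\log n)$ steps of SA at one constant temperature fail with probability at most $\varepsilon/r+\eta$ on each instance;*
- *each instance has its own threshold sequence of length $O(\log n)$ that fails with probability at most $\eta$;*
- *every threshold sequence that fails with probability at most $\varepsilon$ on all $r$ instances has length $2^{\Omega(n/\log n)}$.*

For example, there are 100 instances on each of which SA succeeds with probability at least $0.99$ in logarithmic time, while every threshold sequence of length up to $2^{\kappa n/\log n}$ succeeds with probability below $0.01$ on one of them. By Proposition 2.1, the exponent $n/\log n$ is optimal in this class of instances up to a factor $O(\log^2n)$.

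Our last result concerns the rounding of costs in [1]. For a walk $l_0,\dots,l_d$ put
$$\Gamma(l_0,\dots,l_d)=\sum_{\alpha<d}\max\{0,\lceil C(l_{\alpha+1})-C(l_\alpha)\rceil\}.$$
Let $\Gamma_{jI}$ and $\Gamma_{Ij}$ be the minima of $\Gamma$ over walks from $j$ to $I$ and from $I$ to $j$. Following the convergence conditions of Gelfand and Mitter [7], a *nice* set $I$ in [1] must in particular be nonempty and satisfy
$$\Gamma_{jI}<\Gamma_{Ij}\qquad\text{for all }j\notin I.\tag{2.1}$$
Lemma 3.2 of [1] provides a nice set on which $C-C_{\rm opt}<(n-2)(n-1)$. It is conjectured there that $C-C_{\rm opt}<n-2$ can be achieved.

**Proposition 2.2.** *For all integers $t,d\ge1$ there is a pair $(G,C)$ with $n=4t+d+1$ vertices and real costs in which every nonempty set satisfying (2.1) contains a vertex of cost at least $C_{\rm opt}+td$.*

The choice $t=2$, $d=7$ refutes the conjecture with $n=16$. The choice $d=4t$ gives the lower bound $(n-1)^2/16$.

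## 3. The Proofs

*Proof of Proposition 2.1.* Constant cost functions may be ignored. Run SA at the temperature $c$ with $\exp(-1/c)=p=\varepsilon/(2rn)$. On $(G,C_s)$ its matrix $P$ is reversible with respect to $\pi(x)\propto p^{C_s(x)}$. The nonoptimal vertices have total mass at most $np=\varepsilon/(2r)$.

Put $\phi=p^n/n^2$. Every edge has $\pi(x)P(x,y)\ge\phi$. A vertex $x_0$ with a more expensive neighbor has $\pi(x_0)P(x_0,x_0)\ge\phi/2$. We use the path method of [4]. If $f$ is an eigenfunction with eigenvalue $\beta\ne1$ and $\sum\pi f^2=1$, then
$$1\mp\beta=\tfrac12\sum_{x,y}\pi(x)P(x,y)(f(x)\mp f(y))^2.$$
Start at a vertex with $|f|\ge1$. For the upper sign, apply Cauchy–Schwarz along a path to a vertex where $f$ has the opposite sign. For the lower sign, use a path to $x_0$ and the loop there. This gives $1-|\beta|\ge\phi/n$.

After $K$ steps the variation distance from $\pi$ is therefore at most $\phi^{-1/2}(1-\phi/n)^K$. This is below $\varepsilon/(2r)$ for some $K=2^{O(n\log n)}$ independent of $s$. Now apply the Result. □

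The idea behind the Theorem is as follows. Almost all vertices lie in a *funnel*, which drains into a *clock*. The first threshold of size at least 1 reads the clock, and the reading selects a distribution on *wells*. For SA the time of the reading is random, whereas for TA it is fixed. TA could mix several readings by lifting part of its probability mass back into the funnel. But any threshold large enough for this throws the contents of the wells into a *basin*, from which it takes exponentially long to recover them.

**The construction.** Let $q\ge4$ and $g\ge q^3$ be powers of 2. We will fix a large $q$ and let $g\to\infty$. Until the last paragraph of the proof of the Theorem, constants in $O(\cdot)$ depend only on $r$ and $m$. An event is *negligible* if its probability is $O(1/q)$. Put
$$\ell=2^g,\qquad\theta=8g,\qquad M=q^2\theta,\qquad L=qM,\qquad W=q^6\theta\ell,\qquad2^h=qW.$$
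Then $h\le2g$ and $W\le2^{\ell-2}$.

Write $a_{js}$ for the $s$th coordinate of $a_j$, and let $a_0$ be the zero vector. For $0\le j\le m$ and $S\subseteq\{1,\dots,r\}$ put
$$\mu_j(S)=\prod_{s\in S}a_{js}\prod_{s\notin S}(1-a_{js}),\qquad\text{so that}\qquad\sum_{S\ni s}\mu_j(S)=a_{js}.$$

Define $0=\tau_0<\dots<\tau_m=\infty$ by $\exp(-\tau_{j-1})-\exp(-\tau_j)=\lambda_j$. The *stage* $i\in\{1,\dots,M\}$ belongs to *block* $\lceil i/\theta\rceil$. It gets *label* $j\ge1$ if
$$q\tau_{j-1}+4<\lceil i/\theta\rceil<q\tau_j-4,$$
and label 0 if there is no such $j$. Thus stages $i\le4\theta$ have label 0, and stages with different nonzero labels are more than $4\theta$ apart.

We first define a weighted graph, whose vertices we call *nodes*.

| Part | Nodes | Cost $C_s$ |
|---|---|---|
| funnel $F$ | $f_i$, $1\le i\le h$ | $(M+1+i)\ell$ |
| clock $Z$ | $z_i$, $1\le i\le M$ | $(M+2-i)\ell$ |
| readings $Y$ | $y_i$, $1\le i\le M$ | $(M+2-i)\ell+1$ |
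| wells $U$ | $u_S$, $S\subseteq\{1,\dots,r\}$ | 0 if $s\in S$, otherwise 1 |
| corridor | $v_i$, $1\le i\le g$ | $\ell$ |
| ramp | $x_i$, $1\le i\le\ell+1$ | $i$ |
| sink | $o$ | 1 |

The corridor, the ramp, and the sink form the basin $B$. The optimal nodes for $C_s$ are the wells $u_S$ with $s\in S$. With $f_0=z_1$ and $v_{g+1}=x_\ell$, the edges are as follows, where weight zero means no edge.

| Edge | Weight $w$ |
|---|---|
| $f_{i-1}f_i$, $1\le i\le h$ | $2^{i-1}$ |
| $z_iz_{i+1}$, $1\le i<M$ | 1 |
| $z_iy_i$ | $q-2$ |
| $y_iu_S$ | $\lceil q^2\mu_j(S)\rceil$, where $j$ is the label of $i$ |
| $u_Sv_1$ | $q^5\theta$ |
| $v_iv_{i+1}$, $1\le i\le g$ | $2^iq^6\theta$ |
| $x_ix_{i+1}$, $1\le i<\ell$ | $\max\{1,2^{i+1-\ell}W\}$ |
| $x_\ell x_{\ell+1}$ and $x_{\ell+1}o$ | $4W$ |

Let $w(\xi)$ be the total weight at node $\xi$. We remove the weights by a variant of the usual construction of an equitable partition (see [9] for this notion).

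**Lemma 3.1.** *For some $D$ independent of $g$, there is a connected $D$-regular graph $G$, partitioned into classes $V_\xi$ indexed by the nodes, such that:*

(i) *$|V_\xi|=\gamma w(\xi)$ for all $\xi$, with a common factor $1\le\gamma\le D$;*

(ii) *a random neighbor of any vertex of $V_\xi$ lies in $V_\zeta$ with probability $w(\xi\zeta)/w(\xi)$, except possibly when $\xi\in U$ and $\zeta\in Y$.*

*Proof.* Begin with classes of sizes $Dw(\xi)$. When installing the edges between $Y$ and $U$, and only then, merge the $\theta$ nodes $y_i$ of each block into one node. Their classes are united and their weights added. With this convention all ratios $w(\xi\zeta)/w(\xi)$ belong to a finite set of rationals independent of $g$. Let $D$ be a common denominator.

For an edge $\xi\zeta$ put $d=Dw(\xi\zeta)/w(\xi)\le|V_\zeta|$. Number both classes from 0, and join vertex $i$ of $V_\xi$ to the vertices $id,\dots,id+d-1$ of $V_\zeta$, modulo $|V_\zeta|$. Each vertex of $V_\zeta$ receives $Dw(\xi\zeta)/w(\zeta)$ edges. The resulting graph is simple and $D$-regular and satisfies (ii).

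Pass to a connected component, which preserves these properties. Counting edges from both ends shows that $|V_\xi|/w(\xi)$ is constant on $F\cup Z\cup Y$ and constant on $U\cup B$. The edges between a block and an adjacent well show that the two constants agree. The common value is at most $D$, and it is at least 1 because $w(x_1)=1$. □

Each vertex gets the cost of its node, and from now on $X(k)$ denotes the current node. Call step $k$ *closed* if $T_k<1$, *open* if $T_k\ge1$, and *high* if $T_k\ge\ell$.

A step that is not high cannot enter $F$ from outside, move backward along the clock, leave $U\cup B$, or leave $o$. In particular, the exception in Lemma 3.1(ii) does not affect such steps. A closed step from $z_i$ advances to $z_{i+1}$ with probability $1/q$ if $i<M$, and otherwise stays at $z_i$.

**Fact 3.2.** *Each of the following holds with probability $1-O(1/q)$, in (ii)–(v) conditionally on the past.*

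(i) *$X(0)\in F$.*

(ii) *An open step from $z_i$ leads to $y_i$.*

(iii) *Any step from $y_i$ leads to a well. More precisely, it leads to $u_S$ with probability $\mu_j(S)+O(1/q)$, where $j$ is the label of $i$.*

(iv) *Any step from $U\cup B$ ends in $U\cup B$, and a high step from $U\cup B$ ends in $B$.*

(v) *From $F$, the search reaches $z_1$ within $\theta$ steps, provided none of them is high.*

*Proof.* The funnel has total weight at least $qW$, and all other nodes together have weight $O(W)$. This gives (i). Parts (ii) and (iii) are read off from the weights.

For (iv), a well has weight at most $q^4\theta$ toward $Y$ and weight $q^5\theta$ toward $v_1$. The only exit from $B$ is at $v_1$, which has weight $2^rq^5\theta$ toward $U$ and weight $2q^6\theta$ toward $v_2$.

In (v), each step in $F$ descends with probability at least $1/3$, and none ascends. Since $h\le2g=\theta/4$, Chebyshev's inequality bounds the failure probability by $4/g$. □

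The next lemma is the source of the exponential bound. A threshold sequence cannot see the current node, so it cannot often lift the search to $x_\ell$ without also lifting it to $x_{\ell+1}$.

**Lemma 3.3.** *Start anywhere in $B$ and perform $K\le(3/2)^\ell$ steps, none of them high. The event that a well is visited is negligible.*

*Proof.* Put $\sigma_i=\Pr\{X(i)=x_{\ell+1}\}$. A step from $x_{\ell+1}$ is absorbed in $o$ with probability $1/2$. Hence
$$\sum_i\sigma_i\le2.\tag{3.1}$$

Call a step an *attempt* if the search is at some $x_b$ with $b\le\ell$ and proposes $x_{b+1}$. An attempt is accepted exactly when the step is open. The probabilities $p_b$ of making an attempt at $x_b$ satisfy
$$\tfrac12\le p_2\le p_3\le\dots\le p_\ell=\tfrac23.\tag{3.2}$$

Let $A_k$ be the event that $X(k-1)=x_{\ell-1}$ and $X(k)=x_\ell$. Put $d=\min\{k,\ell-2\}$. If $A_k$ occurs and the steps $k-d,\dots,k-1$ are all attempts, then these attempts are made at levels $b\ge2$. This has probability at most $(2/3)^d$.

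The rest of $A_k$ splits into events $A_{jk}$, $k-d\le j\le k-2$, according to the last step $j<k$ that is not an attempt. On $A_{jk}$ we have $X(t)=x_{b_t}$ for $j<t\le k$. The levels
$$2\le b_{j+1}\le\dots\le b_{k-1}=\ell-1,\qquad b_k=\ell$$
are determined by $j$, $k$, and the thresholds. Since step $j$ is not an attempt, it is a descent from $\xi=x_{b_{j+1}+1}$. Thus, whenever $A_{jk}$ is possible,
$$\Pr(A_{jk})\le\Pr\{X(j)=\xi\}\prod_{t=j+1}^{k-1}p_{b_t}.$$

Suppose instead that the search is at $\xi$ at time $j$ and makes only attempts until it reaches $x_{\ell+1}$. Up to that moment, its level at each time $t>j$ is at least $b_t+1$. It therefore reaches $x_{\ell+1}$ at a fixed time $i$ with $j<i\le k$. By (3.2),
$$\sigma_i\ge\Pr\{X(j)=\xi\}\cdot\tfrac12\prod_{t=j+1}^{i-1}p_{b_t}.$$
So $\Pr(A_{jk})\le2(2/3)^{k-i}\sigma_i$. There are fewer than $\ell$ values of $j$, and hence
$$\Pr(A_k)\le(2/3)^{\min\{k,\ell-2\}}+2\ell\sum_{i\le k}(2/3)^{k-i}\sigma_i.$$
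Summing over $k\le(3/2)^\ell$ and using (3.1) gives $\sum_k\Pr(A_k)\le12\ell+5$.

The edge $x_{\ell-1}x_\ell$ is a bridge of the weighted graph, so the expected number of moves $x_\ell\to x_{\ell-1}$ is at most $12\ell+6$. The expected number of moves $x_\ell\to v_g$ is the same, since both moves have probability $1/6$ at $x_\ell$ under every threshold.

In the corridor every proposal is accepted. Regard $U$ as one node and the reciprocals of the weights as resistances. By the gambler's ruin formula, the probability of reaching $U$ before $x_\ell$ from $v_i$ is the resistance from $v_i$ to $x_\ell$ divided by that from $U$ to $x_\ell$. This is at most
$$\frac{2^{1-i}}{q^6\theta}\cdot2^rq^5\theta=\frac{2^{r+1-i}}q.$$
Allowing for a start in the corridor, a well is visited with probability at most
$$\frac{2^r}q+(12\ell+6)\frac{2^{r+1}}{q\ell}=O(1/q).\qquad\square$$

Let $\Delta(k)$ be the number of consecutive closed steps immediately before time $k$. Let $N(k)$ be the set of stages $i$ with
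$$|i-\min\{M,\Delta(k)/q\}|\le2\theta.$$
At most one nonzero label occurs in $N(k)$. Call it $J(k)$, and put $J(k)=0$ if there is none. The number $J(k)$ depends only on the thresholds, and $J(k)=0$ if $\Delta(k)<\theta$.

**Lemma 3.4.** *Fix a threshold sequence and a time $k$. Outside a negligible event, the following hold.*

(i) *If $X(k)=z_i$, then $i\in N(k)$. In particular, $i$ has label 0 or $J(k)$.*

(ii) *If $\Delta(k)\ge\theta$, then $X(k)\notin F$.*

*Proof.* Write $\Delta=\Delta(k)$ and $k_0=k-\Delta$. Either $k_0=0$ or step $k_0-1$ is open. By Fact 3.2(i)–(iii), the event $X(k_0)\in\{z_2,\dots,z_M\}$ is negligible. If $X(k_0)\in Y\cup U\cup B$, then $X(k)\in F\cup Z$ is negligible by Fact 3.2(iii). So assume $X(k_0)\in F\cup\{z_1\}$.

If $\Delta<\theta$, only stages $i\le\theta$ can be reached by time $k$, and these lie in $N(k)$.

If $\Delta\ge\theta$, then outside a negligible event the search first reaches $z_1$ after $t\le\theta$ steps. This proves (ii). Given $t$, the stage at time $k$ is $\min\{M,1+H\}$, where $H$ is binomial with parameters $\Delta-t$ and $1/q$.

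For $\Delta\le2qM$, the mean of $1+H$ is within $\theta$ of $\Delta/q$ and its variance is at most $2M$. So (i) fails with probability at most $2M/\theta^2=O(1/q)$. For larger $\Delta$, the same estimate shows that, outside a negligible event, $z_M$ is reached within the first $2qM$ steps. □

*Proof of the Theorem.* We first prove (a)–(c) with errors $O(1/q)$.

**Parts (a) and (b).** Say that a threshold sequence of length $L$ has *type* $j$ if all its thresholds are below $\ell-1$ and its first open step $\beta$ satisfies
$$\beta\le L-2,\qquad\tau_{j-1}+7/q<\beta/M<\tau_j-7/q.$$
For large $q$ every type $j\in\{1,\dots,m\}$ occurs.

Under such a sequence, a search that starts in $F$ remains in $F\cup Z$ up to time $\beta$. By Lemma 3.4, outside a negligible event $X(\beta)=z_i$ with $|i-\beta/q|\le2\theta$. The block of $i$ is then within 3 of $q\beta/M$, so $i$ has label $j$. Two steps later the search is at $u_S$ with probability $\mu_j(S)+O(1/q)$, and it cannot leave a well. The success vector is therefore $a_j+O(1/q)$. This is (b).

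SA at temperature $c$ is TA with independent random thresholds satisfying $\Pr\{T_k\ge x\}=\exp(-x/c)$. This is the convex hull representation of [1]. Choose $\exp(-1/c)=1/M$. A threshold of size at least $\ell-1$ then occurs with probability at most $LM^{1-\ell}$, which is negligible. Moreover, $\Pr\{\beta\ge k\}=(1-1/M)^k$ and $L=qM$. Hence the sequence has type $j$ with probability
$$\exp(-\tau_{j-1})-\exp(-\tau_j)+O(1/q)=\lambda_j+O(1/q).$$
This gives (a).

**Part (c).** Fix a threshold sequence of length $K\le(3/2)^\ell$ and an instance $s$. Let $t^*$ be the last high step, with $t^*=-1$ if there is none.

After step $t^*$, a well can be left only toward $B$. So by Lemma 3.3, success from $B$ or from a nonoptimal well at any time after $t^*$ has conditional probability $O(1/q)$. Together with Fact 3.2, this gives two estimates.

(A) Suppose that $X(k)=y_i$ with $k\ge t^*$, or that $X(k)=z_i$ with $k\ge t^*-1$ and step $k$ open. Then the conditional probability of success is at most $a_{js}+O(1/q)$, where $j$ is the label of $i$.

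(B) Suppose that $t^*\ge0$ and $X(k)\in U\cup B$ with $k\in\{t^*-1,t^*\}$. Then the conditional probability of success is $O(1/q)$, because $X(t^*+1)\in B$ outside a negligible event.

Put $t'=t^*-1$ if $t^*\ge1$ and step $t^*-1$ is open. Otherwise put $t'=t^*$.

*Case 1: $t^*\ge0$ and $\Delta(t')\ge\theta$.* Step $t'-1$ is closed. A closed step can neither enter $Y$ nor stay there, so $X(t')\notin Y$. By Lemma 3.4, outside a negligible event $X(t')$ lies in $U\cup B$ or is a clock node with label 0 or $J(t')$. Step $t'$ is open, so (A) and (B) bound the success probability by $a_{J(t'),s}+O(1/q)$.

*Case 2: $t^*=-1$ or $\Delta(t')<\theta$.*

**Claim.** *The event that the run succeeds and $X(t^*+1)\notin F\cup\{z_1\}$ is negligible.*

*Proof of the claim.* For $t^*\le0$ this follows from Fact 3.2(i). Let $t^*\ge1$. The event requires $X(t^*)\notin F$, which leaves three possibilities.

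- If $X(t^*)\in U\cup B$, apply (B).
- Suppose $X(t^*)=z_i$. We have $\Delta(t^*)<\theta$, since $\Delta(t^*)=0$ when $t'\ne t^*$. By Lemma 3.4, a nonzero label of $i$ is negligible. Apply (A) with $a_0=0$.
- Suppose $X(t^*)=y_i$. Then step $t^*-1$ is open, so $t'=t^*-1$. An arrival from a well is negligible by Fact 3.2(iv). An arrival from $z_i$ with a nonzero label is negligible by Lemma 3.4 at time $t'$. Again apply (A).

This proves the claim.

Now consider successful runs with $X(t^*+1)\in F\cup\{z_1\}$. Such a run must take an open step from $Z$ after step $t^*$. Let $\rho$ be the first one. It is a stopping time, so (A) may be applied at $\rho$.

If $\rho\le t^*+\theta$, the stage at time $\rho$ is at most $\theta$ and has label 0.

Suppose $\rho>t^*+\theta$. By Fact 3.2(v), outside a negligible event the search has entered $Z$ by time $t^*+\theta+1$, and it stays in $Z$ until time $\rho$. Then $\rho$ equals the first open step $\beta>t^*+\theta$ of the sequence. This is a fixed time, so by Lemma 3.4 the label is 0 or $J(\beta)$ outside a negligible event.

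By (A), the success probability in Case 2 is at most $a_{js}+O(1/q)$, where $j=J(\beta)$, or $j=0$ if $\beta$ does not exist.

In both cases the index $j$ is determined by the thresholds and does not depend on $s$. If $j=0$, we may replace it by 1. This gives (c) for all lengths up to $(3/2)^\ell$.

Finally, fix $q$ so large that every type occurs and all errors are at most $\eta$. This fixes $D$. As $g\to\infty$, Lemma 3.1 gives $n=\Theta(W)=\Theta(\ell\log\ell)$. Hence $L=O(\log n)$ and $(3/2)^\ell=2^{\Omega(n/\log n)}$. All costs are nonnegative integers not exceeding $(M+1+h)\ell\le W\le n$. □

*Proof of the Corollary.* Put $\eta'=\frac12\min\{\eta,1-\varepsilon\}$. Apply the Theorem with accuracy $\eta'$, with $m=r$ and $\lambda_j=1/r$, and with
$$a_{jj}=1-\varepsilon-2\eta',\qquad a_{js}=1\quad(s\ne j).$$
By (a), SA fails with probability at most $(\varepsilon+2\eta')/r+\eta'\le\varepsilon/r+\eta$. For instance $s$ alone, use (b) with any $j\ne s$. By (c), every threshold sequence of length at most $2^{\kappa n/\log n}$ fails on some instance with probability at least $\varepsilon+\eta'$. □

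The last construction uses the rounding errors on a single path $t$ times over. Its notation is independent of the preceding one.

*Proof of Proposition 2.2.* Put $A=td$ and take a path $x_0,\dots,x_d$ with $C(x_i)=A+i/(d+1)$. Climbing this path contributes $d$ to $\Gamma$. For $s=1,\dots,t$ add four vertices with costs
$$C(u_s)=(s-1)d,\qquad C(v_s)=sd,\qquad C(y_s)=C(z_s)=R_s=A+(t-s+1)d.$$
Add the edges $u_sy_s$, $y_sx_d$, $x_0z_s$, $z_sv_s$, and, for $s<t$, the edge $z_su_{s+1}$. The graph is connected and $C_{\rm opt}=0$.

Let $I$ be a nonempty set whose costs are all below $td$. Its elements occur in the list $u_1,v_1,u_2,\dots,v_{t-1},u_t$. We consider the last of them and find a vertex $j\notin I$ that violates (2.1).

*Case 1: the last element is $v_s$.* Take $j=u_{s+1}$. The walk $v_s,z_s,j$ gives $\Gamma_{Ij}\le R_s-sd$. Every neighbor of $I$ has cost at least $R_s$, so $\Gamma_{jI}\ge R_s-sd$.

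*Case 2: the last element is $u_s$.* Take $j=v_s$. The walk $u_s,y_s,x_d,\dots,x_0,z_s,j$ gives
$$\Gamma_{Ij}\le(R_s-sd)+d+(R_s-A).\tag{3.3}$$

A walk from $j$ to $I$ first moves to $z_s$, paying $R_s-sd$. It must later enter
$$P=\{y_1,\dots,y_s,z_1,\dots,z_{s-1}\},$$
because $P$ contains all neighbors of $I$. Its first entry into $P$ is from $x_0$ or $x_d$, since every other neighbor of $P$ is adjacent only to vertices of $P$.

If it enters at $y_i$ or $z_i$ with $i<s$, this move costs $R_i-A\ge d+R_s-A$.

Otherwise it enters at $y_s$ from $x_d$, paying $R_s-A$. Consider its first arrival at $x_d$. Either it has climbed the whole path from $x_0$, paying $d$, or it comes from some $y_i$ with $i>s$. In the latter case it entered $y_i$ from $u_i$, paying $R_i-(i-1)d\ge d$.

Thus $\Gamma_{jI}$ is at least the right side of (3.3), and (2.1) fails. □

## 4. Concluding Remarks

1. As in Propositions 2.3 and 2.4 of [1], success means that the *last* configuration is *exactly* optimal. No bound exponential in $n$ can hold if it suffices to visit an optimum, because a large constant threshold gives the simple random walk. The Corollary also says nothing about near-optimal configurations, since every well is within 1 of the optimum.

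2. The lower bound allows the thresholds to be chosen with full knowledge of all $r$ instances and to rise and fall arbitrarily often. It does not cover thresholds that depend on the run or on chance. By (b), a single random choice among $m$ short threshold sequences already reproduces the success vector of SA up to $2\eta$.

3. The case $r=m=1$ of the Theorem shows that Proposition 2.3 of [1] is also sharp. On a suitable instance, $2^{\kappa n/\log n}$ steps of TA improve on $O(\log n)$ steps of SA by at most $2\eta$, at any prescribed level of success.

4. Proposition 2.2 limits the method of nice sets. It is not a lower bound on the error that TA itself can achieve with integral thresholds.

5. Our graphs are built for the purpose, their degree depends on the fixed parameters, and each instance has many optimal vertices.

*Open Problem:* Is the factor $r$ still optimal if the graph is regular and every instance has a unique optimal vertex?
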